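# A Short Proof that Selective Model Comparison Outperforms Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of deciding which of two candidate models fits a sample worse. Lim, Yamada, Schölkopf and Jitkrittum (2019) proposed two kernel tests for it: RelPSI, based on post selection inference, and RelMulti, based on data splitting. Their main theorem says that, under a normal approximation, RelPSI has the higher true positive rate once the sample size passes a threshold. We give a simpler proof. The two decision regions are a half-plane and a quadrant of equal null probability, so a one-line likelihood ratio inequality orders them. No conditional probability or power formula is needed. The argument also removes the threshold on the sample size and the restriction on the significance level.

## 1 Introduction

Given a sample from an unknown distribution $R$ and two candidate models $P_1,P_2$, we consider the problem of deciding whether one model is significantly worse than the other. When the direction of the comparison is fixed beforehand, one can use the relative test of Bounliphone et al. [2]. When the data choose the direction, the choice has to be accounted for. Lim et al. [12] gave two ways to do so. RelMulti selects a reference model on one part of the sample and tests on the rest. RelPSI uses the whole sample for both tasks, and corrects its threshold by the method of Lee et al. [11].

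The main theorem of [12] (Theorem 4.1 there) compares the true positive rates (TPR) of the two tests. The only proof we know is the original one [12, Appendix F]. It computes the selection probabilities, and then the conditional rejection probabilities from a truncated normal distribution with nonzero mean. It multiplies these into closed forms for the two rates. Finally, it discards one factor of the RelMulti rate and compares the remaining expressions. This last step requires a level $\alpha\le 1/2$ and a sample size above a threshold $N$.

Related comparisons have a long history. Choosing a direction on one subsample and testing it on another goes back to Moran [14]. Jacobovic [10] gives conditions under which Moran's test is inadmissible as a two-sided test. Power in that setting counts rejections in both directions, whereas TPR counts only the correct one. Fithian et al. [4] show that data splitting is generally dominated by a test that keeps the same selection event, which RelPSI does not keep. Goeman and Solari [5] study improvements of procedures that select and then condition, including a split-sample example with two one-sided hypotheses. That a selective test of the winner against the runner-up is an ordinary two-sided test was shown by Hung and Fithian [9]. The optimality of such tests for deciding a sign is classical [1, 16].

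In the present work, we compare the decision regions of the two tests instead of computing their rates. The key observation is that, when the models are equally good, both tests declare $P_2$ worse with limiting probability $\alpha/2$. They are therefore tests of equal size for one *unconditional* problem, and in the Gaussian limit RelPSI is the likelihood ratio test for that problem. The inequality that finishes the proof is that of Neyman and Pearson [15], and we write it out in full. Our contribution is the reduction to it, which gives the theorem for every sample size and every level (Theorem 4.1).

## 2 Background

Both tests rest on a discrepancy of the form $D(P_j,R)=\mathbb E\,h_j(w,w')$, where $w,w'$ are independent observations and $h_j$ is built from a positive definite kernel $k$.

**Maximum Mean Discrepancy** For the squared MMD [6], an observation is $w=(x,y_1,y_2)\sim R\times P_1\times P_2$, and
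$$h_j(w,w')=k(x,x')+k(y_j,y_j')-k(x,y_j')-k(x',y_j).$$

**Kernel Stein Discrepancy** For the squared KSD [3, 13], an observation is $w=x\sim R$. With $s_j=\nabla\log p_j$ the score of $P_j$ and $k=k(x,x')$,
$$h_j(x,x')=s_j(x)^\top s_j(x')\,k+s_j(x)^\top\nabla_{x'}k+s_j(x')^\top\nabla_xk+\operatorname{tr}\nabla_x\nabla_{x'}k .$$

**Normal approximation** Let $\mu:=D(P_2,R)-D(P_1,R)$. Let $\hat\mu$ be its estimate from $m$ observations, and let $\hat\sigma^2$ be an estimate of the asymptotic variance. As in [12], the standing assumption is that, as $m\to\infty$,
$$\sqrt m\,(\hat\mu-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \hat\sigma\xrightarrow{p}\sigma\in(0,\infty).\tag{1}$$
Section B recalls why this holds for MMD and KSD. The *normal approximation* of a rate is its value when each estimate from $m$ observations is taken to be exactly $\mathcal N(\mu,\sigma^2/m)$ and each variance estimate is taken to be $\sigma^2$. We mark it with a star. In [12], the relation $\gtrapprox$ between two rates stands for $\ge$ between their normal approximations.

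## 3 Proposal: comparing decision regions

In this section, we read off from the definition of each test [12, Algorithms 1 and 2] the event on which it declares $P_2$ worse.

**Problem** (Two-Model Comparison). *Given $n$ observations, select as the reference the model with the smaller estimated discrepancy, and test at level $\alpha$ whether the other model is worse. The reference itself is never declared worse.*

The TPR is defined only when one model is strictly worse, i.e., $\mu\ne0$. We label the models so that $\mu>0$. The TPR is then the probability of declaring $P_2$ worse. With $\Phi$ the standard normal distribution function, write
$$a:=\Phi^{-1}(1-\alpha/2),\qquad b:=\Phi^{-1}(1-\alpha).$$

### 3.1 RelMulti: a quadrant

RelMulti computes $\hat\mu_1$ from $n_1=(1-\rho)n$ observations for selection, and $\hat\mu_2$ from the other $n_2=\rho n$ for a one-sided test. With two models there is no multiplicity correction. So it declares $P_2$ worse when
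$$\hat\mu_1>0\quad\text{and}\quad\sqrt{n_2}\,\hat\mu_2>b\,\hat\sigma_2.\tag{2}$$
The consistent estimate $\hat\sigma_2$ may use the testing part or the whole sample. A tie $\hat\mu_1=0$ may be broken in any way.

### 3.2 RelPSI: a single inequality

RelPSI computes $\hat\mu$ and $\hat\sigma$ from all $n$ observations. Its threshold is, by definition, the $(1-\alpha)$-quantile of $\mathcal N(0,\hat\sigma^2)$ truncated to the values of the statistic that are compatible with the selection. Selecting $P_1$ imposes only $\sqrt n\,\hat\mu\ge0$. The truncation is therefore to $[0,\infty)$, and the quantile is $a\hat\sigma$. Since $a>0$, exceeding this threshold already forces $P_1$ to be selected. So RelPSI declares $P_2$ worse exactly when
$$\sqrt n\,\hat\mu>a\,\hat\sigma.\tag{3}$$

## 4 Performance analysis

Lim et al. [12, Theorem 4.1] state that $\mathrm{TPR}_{\rm RelPSI}\gtrapprox\mathrm{TPR}_{\rm RelMulti}$ when $\alpha\in[0,\frac12]$, $\rho\in(0,1)$ and
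$$n\gg N=\Big(\frac{\sigma a}{\mu(1-\sqrt\rho)}\Big)^2.$$
The following theorem contains their statement.

**Theorem 4.1** (TPR comparison). *Assume (1) and $\mu\neq0$. Let $\alpha\in[0,1)$ and $\rho\in(0,1)$.*

*(i) For every $n$, we have $\mathrm{TPR}^*_{\rm RelPSI}\ge\mathrm{TPR}^*_{\rm RelMulti}$, with strict inequality if $\alpha>0$.*

*(ii) For each of the two tests, $\mathrm{TPR}-\mathrm{TPR}^*\to0$ as $n\to\infty$.*

The proof is in Section A. Part (i) is the comparison itself, which [12] obtains for $n>N$ and $\alpha\le\frac12$. Part (ii) is the routine justification of the approximation.

Dropping the threshold matters in practice. For $\alpha=0.05$ and $\rho=\frac12$, the condition $n>N$ means $\sqrt n\mu/\sigma>6.69$, and there both approximate rates already exceed $0.998$. At $\sqrt n\mu/\sigma=2$, which Theorem 4.1 also covers, they are about $0.52$ and $0.38$.

**Remark.** Like the original theorem, Theorem 4.1 orders the rates of the kernel tests only up to the error of the normal approximation. It is also specific to two models. With ten models, RelMulti has the higher empirical TPR in an experiment of [12, Appendix H.1].

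# Supplementary

## A Proof of Theorem 4.1

If $\alpha=0$, the thresholds are infinite and all the rates are zero. So let $\alpha>0$, and put $\delta:=\sqrt n\,\mu/\sigma>0$.

**Proof of (i).** Let $u$ be the unit vector $(\sqrt{1-\rho},\sqrt\rho)^\top$, and let $Q_t:=\mathcal N(tu,I_2)$. Under the normal approximation, the pair $(\sqrt{n_1}\hat\mu_1,\sqrt{n_2}\hat\mu_2)/\sigma$ has law $Q_\delta$. The statistic $\sqrt n\hat\mu/\sigma$ has law $\mathcal N(\delta,1)$, which is also the law of $u^\top z$ for $z\sim Q_\delta$. By (3) and (2),
$$\begin{aligned}
\mathrm{TPR}^*_{\rm RelPSI}&=Q_\delta(H), & H&:=\{z: u^\top z>a\},\\
\mathrm{TPR}^*_{\rm RelMulti}&=Q_\delta(K), & K&:=\{z: z_1>0,\ z_2>b\}.
\end{aligned}$$
These regions have the same null probability, since $Q_0(H)=\alpha/2$ and $Q_0(K)=\frac12\cdot\alpha$. The density of $Q_\delta$ with respect to $Q_0$ is $L(z)=e^{\delta u^\top z-\delta^2/2}$, which exceeds $c:=e^{\delta a-\delta^2/2}$ exactly on $H$. Hence
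$$Q_\delta(H)-Q_\delta(K)=\int(\mathbf 1_H-\mathbf 1_K)(L-c)\,dQ_0\ \ge\ 0,$$
because both factors are nonnegative on $H$ and nonpositive off $H$. The integrand is positive on the nonempty open set $H\cap\{z_1<0\}$, so the inequality is strict. ∎

**Proof of (ii).** We use Pólya's theorem [8, Lemma 2.11]: if random vectors converge in distribution to a limit with a continuous distribution function, then their distribution functions converge uniformly. Define
$$W=\frac{\sqrt n(\hat\mu-\mu)-a(\hat\sigma-\sigma)}{\sigma},\quad
W_1=\frac{\sqrt{n_1}(\hat\mu_1-\mu)}{\sigma},\quad
W_2=\frac{\sqrt{n_2}(\hat\mu_2-\mu)-b(\hat\sigma_2-\sigma)}{\sigma}.$$
The events (3) and (2) are, respectively,
$$\{W>a-\delta\}\qquad\text{and}\qquad\{W_1>-\delta u_1,\ W_2>b-\delta u_2\}.$$
By (1), the independence of $\hat\mu_1$ and $\hat\mu_2$, and Slutsky's lemma, $W\xrightarrow{d}\mathcal N(0,1)$ and $(W_1,W_2)\xrightarrow{d}\mathcal N(0,I_2)$. By Pólya's theorem, the probabilities of half-lines and quadrants converge uniformly in their position, whether or not boundaries are included. So neither ties nor the dependence of $\delta$ on $n$ matters, and the two events have probabilities $Q_\delta(H)+o(1)$ and $Q_\delta(K)+o(1)$. ∎

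## B Asymptotic distributions

For completeness, we check assumption (1), which is the common starting point of our proof and the original one. For both MMD and KSD, the complete estimator is a single U-statistic,
$$\hat\mu=\frac1{m(m-1)}\sum_{i\ne j}g(w_i,w_j),\qquad g:=h_2-h_1 .$$
Put $\bar g(w):=\mathbb E_{w'}\,g(w,w')$ and $\sigma^2:=4\operatorname{Var}\bar g(w)$. Hoeffding's theorem [7] states that $\sqrt m(\hat\mu-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2)$ whenever $g$ is symmetric, $\mathbb E g^2<\infty$ and $\sigma>0$. These are the usual moment and non-degeneracy conditions. They also underlie [12], which takes $P_1,P_2,R$ distinct, uses the same limit theorem, and divides by $\sigma$ throughout.

Theorem 4.1 allows any consistent variance estimate. For the plug-in estimate, let $\hat g_i:=\frac1{m-1}\sum_{j\ne i}g(w_i,w_j)$, and let $\hat\sigma$ be twice the empirical standard deviation of the $\hat g_i$. Conditioning on $w_i$ gives
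$$\mathbb E\big(\hat g_i-\bar g(w_i)\big)^2\le\frac{\mathbb Eg^2}{m-1}.$$
The empirical standard deviations of two lists differ by at most the root mean square of their differences. Thus $\hat\sigma/2$ differs by $o_p(1)$ from the empirical standard deviation of the $\bar g(w_i)$, which tends to $\sigma/2$ by the law of large numbers.

The linear-time estimator averages the i.i.d. terms $g(w_{2i-1},w_{2i})$. For it, (1) follows from the ordinary central limit theorem and the law of large numbers, with $\sigma^2=2\operatorname{Var}g$.

## C Test consistency

Reading off the decision region also gives the consistency results of [12] (Theorem 3.2 there and its KSD analogue). This section is not needed for Theorem 4.1, and here $\mu$ may have any sign.

**Proposition C.1.** *Assume (1) and $\alpha\in(0,1)$. Apply RelPSI to the fixed hypothesis $H_0:\mu\le0$, with statistic $\sqrt n\hat\mu$ whichever model is selected. Its rejection probability tends to $0$ if $\mu<0$, to $\alpha$ if $\mu=0$, and to $1$ if $\mu>0$.*

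**Proof.** The truncation is to $[0,\infty)$ if $P_1$ is selected, and to $(-\infty,0]$ otherwise. Put $S:=\sqrt n\hat\mu/\hat\sigma$ and $a':=\Phi^{-1}(\frac{1-\alpha}2)$. Apart from the tie $S=0$, the test rejects exactly when $S\in(a',0)\cup(a,\infty)$. If $\mu=0$, then $S\xrightarrow{d}\mathcal N(0,1)$, and each interval has limiting probability $\alpha/2$. Otherwise $S$ tends in probability to $-\infty$ or $+\infty$, according to the sign of $\mu$. ∎
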